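# Sharp spectral convergence of quantum-classical neural networks with finitely many random measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakaji, Tezuka and Yamamoto studied a quantum encoder followed by $n_0$ random measurements and a wide classical network. They proved that its tangent kernel converges, as $n_0\to\infty$, to a nonlinear function of the projected quantum kernel. The convergence is entrywise and has no rate. We determine how large $n_0$ must be for ReLU networks of any fixed depth, with any bias strength and any unitary 2-design. Let $D$ be the number of real parameters in the measured reduced states. We show that $\tilde O(D^2\min\{D,\log N\}/\epsilon^2)$ measurement circuits reproduce the limiting Gram matrix within a factor $e^{\pm\epsilon}$ in the positive semidefinite order, simultaneously on all datasets of size $N$. No regularization, separation of the data or bound on the smallest eigenvalue is needed. It follows that the two training dynamics stay close at all times. For $N\ge D^2$ we prove a lower bound that matches within a factor $O(\log D)$. For $n$ qubits, fixed locality and datasets of unrestricted size, the required number of circuits is $\Theta(n^3/\epsilon^2)$.

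## I. Introduction

### A. Background – Quantum-classical neural networks and their tangent kernel

The training of a very wide neural network is governed by a fixed kernel, the neural tangent kernel (NTK) [2]. For the squared loss, the eigenvalues of its Gram matrix are the rates at which the components of the error decay.

Nakaji, Tezuka and Yamamoto [1] extended this theory to a quantum-classical neural network (qcNN). An input is encoded in a quantum state, $n_0$ randomly rotated observables are evaluated on it, and the results are passed to a classical network. Their main theorem identifies the limit of the tangent kernel when $n_0$ and the hidden widths diverge. This limit is called the quantum NTK (QNTK).

The width $n_0$ is the expensive one, because each input node needs its own quantum circuit. The theorem of [1] does not say how many circuits are enough. It also concerns one pair of inputs at a time, whereas training depends on the whole spectrum of the Gram matrix. The smallest eigenvalue tends to zero as the dataset grows, so it is not clear that any fixed $n_0$ can serve all datasets.

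### B. Our contribution

We keep $n_0$ finite and study the ReLU activation. As in the theorems of [1], the hidden layers are infinitely wide and expectation values are exact. For $n$ qubits measured in blocks of $m$, and datasets of size $N$, put

$$D=\frac nm(4^m-1),\qquad p=\min\{D,\log N\}.\tag{1}$$

Our results are the following.

- **Stability.** Changing the first-layer covariance from $I$ to $e^H$ changes every quadratic form of the NTK by a factor at most $\exp[C_L(\sqrt p\,\|H\|_F+p\|H\|)]$. The constant depends only on the depth $L$ (Theorem 2).
- **Sufficient number of circuits.** With $n_0=\tilde O(D^2p/\epsilon^2)$, the kernel of the qcNN agrees with the QNTK up to relative spectral error $\epsilon$. One draw of the circuits works for all encoders and all datasets (Theorem 3).
- **Necessary number of circuits.** For every 2-design and $N\ge D^2$, this count is optimal within a factor $O(\log D)$. It is optimal within a constant factor when $m$ is fixed and $N$ is unrestricted (Theorem 4).
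- **Training.** Every eigenvalue is preserved in relative terms. The training trajectory and the mean prediction are preserved uniformly in time (Corollary 1).

### C. Related works

The projected quantum kernel was introduced in [3]. Ref. [4] constructs deterministic and random features for such kernels, with additive bounds on the entries. We know of no earlier relative-error bound or lower bound for the model of [1].

For classical networks, recent quantitative results include uniform additive concentration of the NTK [5] and optimal width rates for general architectures with smooth activations and nondegenerate Gram matrices [6]. Ref. [7] places a Johnson–Lindenstrauss map before a shallow network, which resembles the role of the measurements here. Spectral approximation by random features is studied in [8], and for the two-layer ReLU NTK in [9]. We adopt their error criterion. Their error comes from sampling the nonlinear features, and their guarantees concern $K+\lambda I$ with $\lambda>0$. Relative bounds without regularization are known for kernel distances between pairs of points [10].

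Two of our tools have close precedents. Comparing the Taylor coefficients of the ReLU NTK with $k^{-3/2}$ is the method by which Chen and Xu [11] identified its function space; see also [12]. Algebras of power series with such coefficients go back to [13].

### D. Structure of the paper

Section II recalls the model and the known theorem. Section III states the results and their consequences, and Section IV concludes. The proofs are in the appendices.

## II. Preliminary: Quantum neural tangent kernel theory

### A. Problem setting

An encoder maps an input $\mathbf x$ to a state of $n$ qubits. The qubits are divided into $n_Q=n/m$ blocks, with reduced states $\rho^k_{\mathbf x}$. Fix a nonzero traceless observable $\mathcal O$ on $m$ qubits, and draw the unitaries $U_i^k$ independently from a unitary 2-design. The quantum part outputs

$$f^Q(\mathbf x)_i=\sum_{k=1}^{n_Q}\operatorname{Tr}\big(U_i^{k\dagger}\mathcal OU_i^k\rho^k_{\mathbf x}\big),\qquad i=1,\dots,n_0.$$

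This vector enters a fully connected network with $L$ affine layers $a\mapsto n_\ell^{-1/2}W^{(\ell)}a+\xi b^{(\ell)}$, separated by an activation $\sigma$. Here $\xi\ge0$, and all parameters start as independent standard Gaussians.

Identify $\mathbb R^D$ with the $n_Q$-tuples of traceless Hermitian matrices, under the Hilbert–Schmidt inner product. With $c_{\mathcal O}=\operatorname{Tr}\mathcal O^2/(4^m-1)$, define

$$v(\mathbf x)=c_{\mathcal O}^{1/2}\big(\rho^k_{\mathbf x}-2^{-m}I\big)_k,\qquad w_i=c_{\mathcal O}^{-1/2}\big(U_i^{k\dagger}\mathcal OU_i^k\big)_k.$$

Then $f^Q(\mathbf x)_i=w_i\cdot v(\mathbf x)$. A 2-design satisfies $\mathbb E\,U^\dagger\mathcal OU=0$ and $\mathbb E(\operatorname{Tr}AU^\dagger\mathcal OU)^2=c_{\mathcal O}\operatorname{Tr}A^2$ for traceless Hermitian $A$ [1, Appendix A]. Hence

$$\mathbb Ew_i=0,\qquad\mathbb Ew_iw_i^T=I,\qquad|w_i|^2=D.\tag{2}$$

### B. The known theorem

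For a positive semidefinite matrix $M$, define kernels on $\mathbb R^D$ by

$$\begin{aligned}
\Sigma_M^{(1)}&=\Theta_M^{(1)}=v^TMv'+\xi^2,\\
\Sigma_M^{(\ell+1)}&=\mathbb E[\sigma(G(v))\sigma(G(v'))]+\xi^2,\\
\Theta_M^{(\ell+1)}&=\Theta_M^{(\ell)}\,\mathbb E[\dot\sigma(G(v))\dot\sigma(G(v'))]+\Sigma_M^{(\ell+1)},
\end{aligned}\tag{3}$$

where $G$ is a centered Gaussian process with covariance $\Sigma_M^{(\ell)}$. We write $\Theta_M=\Theta_M^{(L)}$.

**Theorem 1 (from Theorems 5 and 6 in [1]).** *Let $\sigma$ be Lipschitz. As $n_0,\dots,n_{L-1}\to\infty$, the tangent kernel of the qcNN converges to $\Theta_Q(\mathbf x,\mathbf x')=\Theta_I(v(\mathbf x),v(\mathbf x'))$. If $\sigma$ is nonconstant and $\xi>0$, its Gram matrix is positive definite whenever the vectors $v(\mathbf x^a)$ are affinely independent.*

### C. What does entrywise convergence miss?

An error $\epsilon'$ in each entry of an $N\times N$ Gram matrix guarantees only a relative spectral error $N\epsilon'/\lambda_{\min}$. Even with $\epsilon'$ of order $n_0^{-1/2}$, this argument asks for $n_0$ of order $N^2/(\lambda_{\min}\epsilon)^2$. That quantity is unbounded already for two nearby inputs. We therefore estimate the relative error directly.

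## III. The model with finitely many measurements

### A. The finite-measurement kernel

Fix the $n_0$ circuits and let the hidden widths diverge. The classical NTK limit [2, 14], applied to the inputs $f^Q(\mathbf x)\in\mathbb R^{n_0}$, is the recursion (3) started from $f^Q(\mathbf x)\cdot f^Q(\mathbf x')/n_0+\xi^2$. The kernel of the qcNN is thus

$$\widehat\Theta_Q(\mathbf x,\mathbf x')=\Theta_M(v(\mathbf x),v(\mathbf x')),\qquad M=\frac1{n_0}\sum_{i=1}^{n_0}w_iw_i^T.$$

Define the *distortion* $\Delta_N\in[0,\infty]$ as the infimum of all $s\ge0$ such that

$$e^{-s}\Theta_Q\preceq\widehat\Theta_Q\preceq e^s\Theta_Q$$

holds for the Gram matrices of every set of at most $N$ inputs. Here $\preceq$ is the positive semidefinite order. We allow $3\le N\le\infty$, where $N=\infty$ means all finite sets.

### B. Theorems

From now on $\sigma(s)=\max\{s,0\}$ and $L\ge2$, and $p$ is given by (1). The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Constants $C_L$ depend only on $L$. We begin with a deterministic statement.

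**Theorem 2.** *Let $H$ be a real symmetric $D\times D$ matrix. On every set of at most $N$ points of $\mathbb R^D$,*

$$e^{-s}\Theta_I\preceq\Theta_{e^H}\preceq e^s\Theta_I,\qquad s=C_L\big(\sqrt p\,\|H\|_F+p\|H\|\big).$$

Appendix A gives the proof. The difficulty is that differentiating the kernel produces a factor that is singular at nearby inputs. We represent this factor by a Gaussian average. A spanning-tree argument bounds the average in terms of $\log N$, and a positivity argument bounds it in terms of $D$.

Concentration of $M$ now gives the main theorem. Put $\chi=\min\{\log D,16^m\}$.

**Theorem 3.** *Let $0<\epsilon\le1$ and $0<\delta\le1/2$. For any unitary 2-design, if*

$$n_0\ge C_L\frac{Dp\,(D+\chi p)}{\epsilon^2}\log\frac1\delta,\tag{4}$$

*then with probability at least $1-\delta$ we have $\Delta_N\le\epsilon$, simultaneously for all encoders.*

The proof is in Appendix B. Since $p\le D$, one finite collection of circuits serves datasets of every size.

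A converse needs an assumption on the encoder, which could otherwise be constant. Call the encoder *full* if the range of $v$ has nonempty interior in $\mathbb R^D$. This holds when the inputs are arbitrary mixed states. For $n_Q\ge3$ it also holds when they are arbitrary pure states (Appendix E).

**Theorem 4.** *There are absolute constants $c>0$ and $D_0$ with the following property. Let the encoder be full, $D\ge D_0$ and $D^2\le N\le\infty$. For every $n_0$ and every unitary 2-design, with probability at least $0.9$,*

$$\Delta_N\ge c\min\left\{1,\sqrt{\frac{D^2p}{n_0\log(eD/p)}}\right\}.$$

The proof is in Appendix C. For $\epsilon<c$, achieving $\Delta_N\le\epsilon$ with probability $1/2$ therefore requires

$$n_0\ge\frac{c^2D^2p}{\epsilon^2\log(eD/p)}.\tag{5}$$

At fixed $L$ and $\delta$, the ratio of (4) to (5) is of order $(1+\chi p/D)\log(eD/p)$, which is always $O(\log D)$. It is bounded when $m$ is fixed and $N\ge e^D$. In that case the required number of circuits is $\Theta(n^3/\epsilon^2)$.

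For comparison, the linear model $L=1$ has $\Delta_\infty\le\|\log M\|$, so $O(n/\epsilon^2)$ circuits suffice at fixed $m$. A single hidden layer raises the cost from linear to cubic.

### C. Consequence of Theorem 3 for training

With the squared loss, training in the NTK regime with kernel $\Theta$ follows

$$\frac{\partial f_t(\mathbf x)}{\partial t}=-\eta\sum_a\Theta(\mathbf x,\mathbf x^a)\big(f_t(\mathbf x^a)-y^a\big).$$

The initial output is centered, so its mean over the classical initialization solves this equation with $f_0=0$. Denote these solutions for $\Theta_Q$ and $\widehat\Theta_Q$ by $f_t$ and $\widehat f_t$. Let $K$ and $\widehat K$ be the training Gram matrices, and $K^+$ the pseudoinverse.

**Corollary 1.** *Suppose $\Delta_N\le\epsilon\le1$ and there are at most $N-1$ training inputs. The following hold with an absolute constant $C$.*

1. *The ordered eigenvalues satisfy $e^{-\epsilon}\lambda_j(K)\le\lambda_j(\widehat K)\le e^\epsilon\lambda_j(K)$.*
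2. *If $\xi>0$, then $\widehat K$ is positive definite exactly when the vectors $v(\mathbf x^a)$ are distinct.*
3. *The evolution operators of the training error satisfy $\sup_{t\ge0}\|e^{-\eta t\widehat K}-e^{-\eta tK}\|\le C\epsilon$.*
4. *For every $\mathbf y$ in the range of $K$ and every test input $\mathbf x$,*
$$\sup_{t\ge0}|\widehat f_t(\mathbf x)-f_t(\mathbf x)|\le C\epsilon\sqrt{\Theta_Q(\mathbf x,\mathbf x)\,\mathbf y^TK^+\mathbf y}.$$

Appendix D gives the proof. If the labels come from a function in the reproducing kernel Hilbert space of $\Theta_Q$, then $\mathbf y^TK^+\mathbf y$ is at most its squared norm, for any number of data. Part 2 transfers a familiar classical type of positivity result [2] to finite $n_0$. The affine independence in Theorem 1 allows at most $D+1$ data points.

**Remark 1.** Theorem 2 does not extend to all Lipschitz activations. Take $\sigma=\sin$, $\xi=0$ and $L=2$. Along a unit eigenvector of $M$ with eigenvalue $\lambda>0$, we have $\Theta_M(a,a')=k(\sqrt\lambda a,\sqrt\lambda a')$, where

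$$k(a,a')=e^{-(a^2+a'^2)/2}\big(aa'\cosh(aa')+\sinh(aa')\big)\succeq ae^{-a^2/2}\,a'e^{-a'^2/2}.$$

For odd $j$, the derivative $\partial_a^j\partial_{a'}^jk(0,0)$ is therefore positive. It is a limit of quadratic forms on $j+1$ points, and passing from $I$ to $M$ multiplies it by $\lambda^j$. So the distortion on $j+1$ points is at least $j\|\log M\|$, which is unbounded in $j$ unless $M=I$.

**Remark 2.** Theorem 4 concerns the architecture of [1] and the guarantee that is uniform over datasets. It is not an information-theoretic limit on other architectures. Let $\mathsf W$ have rows $w_i^T$. If $M$ is invertible, inserting the linear map $n_0^{-1}\mathsf WM^{-3/2}\mathsf W^T$ before the classical network gives exactly $\Theta_Q$.

## IV. Conclusion

For ReLU networks, we have replaced the entrywise limit $n_0\to\infty$ in the QNTK theorem by a relative spectral bound at finite $n_0$, valid on all datasets at once. The number of circuits is quadratic in $D$, up to a logarithm, for polynomial dataset sizes $N\ge D^2$. It saturates at cubic order for exponentially large datasets.

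We have not optimized the dependence on depth, and the logarithmic gap between (4) and (5) remains open. Shot noise and finite hidden widths are further sources of error that these theorems do not cover.

## References

1. K. Nakaji, H. Tezuka and N. Yamamoto, *Quantum-classical hybrid neural networks in the neural tangent kernel regime*, arXiv:2109.03786.
2. A. Jacot, F. Gabriel and C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, arXiv:1806.07572.
3. H.-Y. Huang et al., *Power of data in quantum machine learning*, Nat. Commun. 12, 2631 (2021).
4. K. Nakaji, H. Tezuka and N. Yamamoto, *Deterministic and random features for large-scale quantum kernel machine*, arXiv:2209.01958.
5. J. Zhou et al., *Minimax-optimal generalization bounds for smooth deep neural networks trained by (stochastic) gradient descent*, arXiv:2606.06772.
6. E. Mosig García, *Quantitative limits of tensor programs for backward passes and gradient descent*, arXiv:2612.37191.
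7. *Efficient NTK using dimensionality reduction*, arXiv:2210.04807.
8. H. Avron et al., *Random Fourier features for kernel ridge regression: approximation bounds and statistical guarantees*, arXiv:1804.09893.
9. A. Zandieh et al., *Scaling neural tangent kernels via sketching and random features*, arXiv:2106.07880.
10. K. Cheng, S. H.-C. Jiang, L. Wei and Z. Wei, *On the relative error of random Fourier features for preserving kernel distance*, arXiv:2210.00244.
11. L. Chen and S. Xu, *Deep neural tangent kernel and Laplace kernel have the same RKHS*, ICLR (2021).
12. A. Bietti and F. Bach, *Deep equals shallow for ReLU networks in kernel regimes*, arXiv:2009.14397.
13. J. Chover, P. Ney and S. Wainger, *Functions of probability measures*, J. Analyse Math. 26, 255 (1973).
14. G. Yang, *Tensor programs II: neural tangent kernel for any architecture*, arXiv:2006.14548.
15. Y. Cho and L. Saul, *Kernel methods for deep learning*, NIPS (2009).
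16. R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018).
17. J. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12, 389 (2012).

## Appendix A: Proof of Theorem 2

Fix a set $X$ of at most $N$ points, and put $\Lambda=\sqrt p\,\|H\|_F+p\|H\|$. Let $\partial$ denote the derivative at $\tau=0$ along $M=e^{\tau H}$. In this appendix, constants $c,C$ depend only on $L$. We shall prove

$$\pm\partial\Theta\preceq C\Lambda\,\Theta_I.\tag{A1}$$

This is enough. Applying (A1) to the points $e^{\tau H/2}v$ shows that $q(\tau)=\mathbf c^T\Theta_{e^{\tau H}}\mathbf c$ satisfies $|dq/d\tau|\le C\Lambda q$ for every vector $\mathbf c$. Integration over $[0,1]$ gives the theorem.

A *kernel* is any real function on $X\times X$. Products and functions of kernels are taken entrywise, and a number stands for a constant kernel. For a function $f$ on $X$, we write $f$ and $f'$ for its values at the first and second argument, and $[f]=f-f'$. By the Schur product theorem, inequalities between positive semidefinite kernels may be multiplied.

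### 1. The normalized recursion

Define

$$\kappa_0(s)=\frac12+\frac{\arcsin s}{\pi},\qquad\kappa_1(s)=s\kappa_0(s)+\frac{\sqrt{1-s^2}}\pi,\qquad u(s)=\frac{1-\kappa_1(s)}{1-s}.$$

We have $d\kappa_1/ds=\kappa_0$ and $\kappa_1=1/\pi+s/2+\cdots$. Both series have nonnegative coefficients, and the coefficient of $s^{2k+1}$ in $\kappa_0$ has exact order $(k+1)^{-3/2}$. The coefficients of $u$ are the tail sums of those of $\kappa_1$, so they are nonnegative and $O((k+1)^{-3/2})$. Also $u(0)=1-1/\pi>1/2$ and $u(1)=1$, so $u>0$ on $[-1,1]$.

Put $z=(v,\xi)\in\mathbb R^{D+1}$, give its last coordinate the index $0$, and extend $H$ by zeros. Points with $z=0$ contribute zero rows for every $M$ and are discarded. Set

$$S_j=2^{j-1}\Sigma_I^{(j)},\quad T_j=2^{j-1}\Theta_I^{(j)},\quad\xi_j^2=2^{j-1}\xi^2,\quad r_j(x)=\sqrt{S_j(x,x)},\quad R_j=\frac{S_j}{r_jr_j'}.$$

The arc-cosine formulas [15] turn (3) into

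$$S_1=z\cdot z',\qquad S_{j+1}=r_jr_j'\kappa_1(R_j)+\xi_{j+1}^2,\qquad T_L=\sum_{j=1}^LS_j\prod_{i=j}^{L-1}\kappa_0(R_i).\tag{A2}$$

In particular,

$$S_{j+1}\succeq r_jr_j'/\pi+S_j/2+\xi_{j+1}^2.\tag{A3}$$

Let $\alpha_j=r_j/r_{j+1}$ and $\beta_j=\xi_{j+1}/r_{j+1}$. Then $\alpha_j^2+\beta_j^2=1$ and $R_{j+1}=\alpha_j\alpha_j'\kappa_1(R_j)+\beta_j\beta_j'$. Equivalently,

$$1-R_{j+1}=\alpha_j\alpha_j'u(R_j)(1-R_j)+\tfrac12[\alpha_j]^2+\tfrac12[\beta_j]^2.\tag{A4}$$

Since $S_j\succeq\xi_j^2=\xi_{j+1}^2/2$, inequality (A3) also gives

$$\beta_j\beta_j'\preceq\tfrac45R_{j+1}.\tag{A5}$$

The endpoints $R_j=\pm1$ do not obstruct differentiation. By (A4), $R_j=1$ forces $R_1=1$. Then either $z=z'$, or $\xi=0$ and the points are positively proportional; in both cases all $R_j$ equal one for every $\tau$. The value $-1$ occurs only for $j=1$, and it also persists for every $\tau$. At such pairs $\partial R_j=\partial\kappa_0(R_j)=0$, and we read $0^{-1/2}$ as $0$.

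### 2. An algebra of kernels

For $P\succeq0$, let $|\mathbf c|_P^2=\mathbf c^TP\mathbf c$. Let $\|K\|_P$ be the least $a$ such that $|\mathbf c^TK\mathbf d|\le a|\mathbf c|_P|\mathbf d|_P$ for all $\mathbf c,\mathbf d$. If $P=\phi\cdot\phi'$, this is the least norm of a matrix $A$ with $K=\phi^TA\phi'$. Tensor products therefore give

$$\|K_1K_2\|_{P_1P_2}\le\|K_1\|_{P_1}\|K_2\|_{P_2}.$$

For functions $f,g$ we also have $\|fg'\|_P^2\le\|ff'\|_P\|gg'\|_P$.

Let $\omega(s)=\sum_{k\ge0}(k+1)^{-3/2}s^k$. Splitting the convolution at its midpoint shows that $\omega^2\le C\omega$ coefficientwise. Fix a layer $1\le\ell\le L-1$ and put

$$P=P_\ell=\prod_{j\le\ell}\omega(R_j).$$

Then $1\preceq\omega(R_j)\preceq P$ for $j\le\ell$, and $P^2\preceq CP$. Hence $\|K_1K_2\|_P\le C\|K_1\|_P\|K_2\|_P$.

Call $K$ *bounded* if $\|K\|_P\le C$. Call a function *radial* if it is a polynomial in the $\alpha_j^{\pm1}$ and $\beta_j$, $j<\ell$, whose degree and coefficients depend only on $L$. For $\ell\ge2$, write $b=\beta_{\ell-1}$.

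**Lemma 1.** *(a) For $j\le\ell$, the kernels $R_j$, $\kappa_0(R_j)$, $\kappa_1(R_j)$, $\sqrt{1\pm R_j}$ and $u(R_j)^{\pm1}$ are bounded.*

*(b) If $\ell\ge2$, every radial function $f$ is bounded, and $[f]=B[b]$ for a bounded kernel $B$.*

*(c) If $\ell\ge2$, then $(1+R_\ell)^{-1}$ is bounded.*

*Proof.* (a) It suffices that the Taylor coefficients be $O((k+1)^{-3/2})$, and only $1/u$ needs an argument. Write $u=u(0)(1+F)$, where $F$ has nonnegative coefficients and $F(1)<1$. Among $i$ indices with sum $k$, one is at least $k/i$. Thus the $k$th coefficient of $F^i$ is at most $Ci^{5/2}F(1)^{i-1}(k+1)^{-3/2}$. Sum the geometric series for $(1+F)^{-1}$.

(b) By (A5), $\|\beta_j^k(\beta_j')^i\|_P\le(4/5)^{(k+i)/2}((k+1)(i+1))^{3/4}$. Since $\sqrt{4/5}<0.9$, Cauchy's estimates give

$$\|F(\beta_j,\beta_j')\|_P\le C\max_{|a|,|a'|\le0.9}|F(a,a')|\tag{A6}$$

for every $F$ holomorphic on the unit bidisc with real coefficients. The functions $\alpha_j^{\pm1}=(1-\beta_j^2)^{\pm1/2}$ and $\beta_{j-1}=\beta_j/(\sqrt2\alpha_j)$ are holomorphic in $\beta_j$ on the unit disc. Apply (A6) to them and to their divided differences, and use $[fg]=f[g]+g'[f]$.

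(c) Put $A=\alpha_{\ell-1}\alpha_{\ell-1}'/\pi$. From $0\preceq R_\ell-A\preceq R_\ell$ we get $\|(R_\ell-A)^k\|_P\le(k+1)^{3/2}$. The function $\sqrt{1-a^2}\sqrt{1-a'^2}$ has positive real part on the unit bidisc. So (A6) gives $\|(1+A)^{-k-1}\|_P\le C\theta^k$ for an absolute $\theta<1$. The series

$$(1+R_\ell)^{-1}=\sum_{k\ge0}(-1)^k(R_\ell-A)^k(1+A)^{-k-1}$$

therefore converges in norm to a bounded kernel. ∎

### 3. The singular factor

By (A3), we can write $R_\ell=\phi\cdot\phi'$ with finite-dimensional unit vectors $\phi=(\psi,\tilde\phi)$, where

$$\psi=2^{(1-\ell)/2}z/r_\ell=\gamma\nu,\qquad\nu=z/r_1,\qquad\gamma=2^{(1-\ell)/2}r_1/r_\ell.$$

Both $\gamma$ and $1/\gamma$ are radial. Let $g$ be a standard Gaussian vector in the space of $\phi$, and let $\zeta$ be its component in the space of $\psi$. Define

$$Y=e^{-|g\cdot[\phi]|}\succeq0,\qquad\Phi=\mathbb EY,\qquad J=\big(\pi(1-R_\ell)\big)^{-1/2}-\Phi.$$

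The Fourier representation of $e^{-|y|}$ gives

$$\Phi=\int_{\mathbb R}e^{-s^2(1-R_\ell)}\frac{ds}{\pi(1+s^2)}.$$

For $k\ge1$, the coefficient of $R_\ell^k$ is at most $\Gamma(k-\frac12)/(\pi k!)=O(k^{-3/2})$. Hence $\Phi$ is bounded, and so is $(1-R_\ell)J$.

The second derivative of $e^{-|y|}$ is $e^{-|y|}-2\delta_0$. Two Gaussian integrations by parts therefore give, for any vectors $a,\tilde a$,

$$(a\cdot[\phi])(\tilde a\cdot[\phi])\,J=(a\cdot\tilde a)\Phi-\mathbb E\big[(g\cdot a)(g\cdot\tilde a)Y\big].\tag{A7}$$

The identity holds entry by entry, so $a$ and $\tilde a$ may depend on the points. Both sides vanish where $[\phi]=0$.

**Lemma 2.** *For every symmetric matrix $A$ of size $D+1$,*

$$\big\|([\psi]^TA[\psi])J\big\|_P=\big\|\mathbb E\big[(\zeta^TA\zeta-\operatorname{Tr}A)Y\big]\big\|_P\le C\big(\sqrt p\,\|A\|_F+p\|A\|\big).$$

*Proof.* The equality follows from (A7). We prove the inequality for each possible value of $p$.

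*Case $p=\log N$.* Fix $\mathbf c$ and put $Z=\mathbf c^TY\mathbf c\ge0$. We claim that

$$\|Z\|_{L^2}\le8N^5\,\mathbb EZ.\tag{A8}$$

Merge points with equal $\phi$. Take a minimum spanning tree of the vectors $\phi(x)$, with root $x_0$. For an edge $e$ of length $l_e\le2$, let $X_e$ be the set that it separates from the root. Put $m_e=\sum_{x\in X_e}c_x$ and $m_0=\sum_xc_x$. If $e^+$ and $e^-$ are the child and parent of $e$, then

$$\sum_xc_x\delta_x=m_0\delta_{x_0}+\sum_em_e(\delta_{e^+}-\delta_{e^-}).$$

By Cauchy–Schwarz and $1-e^{-|y|}\le|y|$,

$$Z\le N\Big(m_0^2+2\sum_em_e^2\,|g\cdot(\phi(e^+)-\phi(e^-))|\Big).$$

Thus $\|Z\|_{L^2}\le2NQ$, where $Q=m_0^2+\sum_em_e^2l_e$.

For the reverse estimate, a union bound shows that with probability at least $1/2$, every pair satisfies $|g\cdot[\phi]|\ge|[\phi]|/N^2$. Assume this event. By minimality of the tree, points on opposite sides of $e$ are at distance at least $l_e$. With $\eta_e=l_e/N^2\le1$, the function

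$$F(y)=\max\{0,\,1-\operatorname{dist}(y,g\cdot\phi(X_e))/\eta_e\}$$

is therefore one on the projection of $X_e$ and zero on the other projected points.

The kernel $e^{-|y-y'|}$ reproduces the Hilbert space with squared norm $\frac12\int(F^2+(dF/dy)^2)\,dy$. For our $F$, this is at most $2N/\eta_e$. Hence $m_e^2l_e\le2N^3Z$. The same construction with the whole set $X$ and width one gives $m_0^2\le2NZ$. So $Q\le2N^4Z$ on the event, and $Q\le4N^4\mathbb EZ$. This proves (A8).

Let $q=2+\log N$, with conjugate exponent $q^*$. Interpolation between $L^1$ and $L^2$ gives

$$\|Z\|_{L^{q^*}}\le(8N^5)^{2/q}\,\mathbb EZ\le C|\mathbf c|_P^2.$$

The Hanson–Wright inequality [16, Theorem 6.2.1], in moment form, states that

$$\|\zeta^TA\zeta-\operatorname{Tr}A\|_{L^q}\le C(\sqrt q\,\|A\|_F+q\|A\|).$$

Hölder's inequality now bounds the quadratic form of the symmetric kernel in the lemma, and hence its norm.

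*Case $p=D$.* It suffices to prove

$$-|[\psi]|^2J\preceq CD\,P.\tag{A9}$$

Indeed, (A7) then gives $\mathbb E[|\zeta|^2Y]\preceq CD\,P$, and $|\zeta^TA\zeta-\operatorname{Tr}A|\le\|A\|(|\zeta|^2+D+1)$. For $\ell=1$ we have $|[\psi]|^2=2(1-R_1)$, so (A9) holds. Assume $\ell\ge2$.

We first bound certain ratios from one side. Suppose

$$f=\frac{a\cdot\phi}{d},\qquad d=\tilde a\cdot\phi+\text{constant},$$

where $|a|,|\tilde a|\le C$ and $1/d$ is bounded. The vectors $a_x=(a-f(x)\tilde a)/d(x)$ satisfy $a_x\cdot[\phi]=(d'/d)[f]$ and $a_{x'}\cdot[\phi]=(d/d')[f]$. Insert them in (A7). The expectation there is then positive semidefinite, and $a_x\cdot a_{x'}$ is a bounded kernel. Consequently

$$[f]^2J\preceq CP.\tag{A10}$$

By (A3), $r_jr_j'/(r_\ell r_\ell')\preceq CR_\ell$ for $j<\ell$. So $r_j/r_\ell$ has the form $a\cdot\phi$ with $|a|\le C$, as does each coordinate of $z/r_\ell$. Taking the denominators $d=r_j/r_\ell$ with $j\le\ell$, we obtain (A10) for every coordinate of $\nu$, and for $\alpha_j$ and $\beta_j$ with $j<\ell$.

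For symmetric $K$, write $K\in\mathcal C$ when $KJ\preceq CD\,P$. This property is preserved by addition and by multiplication with bounded positive semidefinite kernels. By (A10), it holds for $1-R_1=\frac12\sum_i[\nu_i]^2$, for $[\alpha_j]^2$ and for $[\beta_j]^2$. Iterating (A4) gives

$$1-R_\ell=B_0(1-R_1)+\frac12\sum_{j=1}^{\ell-1}B_j\big([\alpha_j]^2+[\beta_j]^2\big),\qquad B_j=\prod_{j<i<\ell}\alpha_i\alpha_i'u(R_i).$$

Each $B_j$ is bounded and positive semidefinite. Moreover $B_{\ell-1}=1$, and $B_0\succeq\gamma\gamma'$ because $u(0)>1/2$. Hence

$$1-R_\ell-\gamma\gamma'(1-R_1)\in\mathcal C,\qquad1-R_\ell-\tfrac12[b]^2\in\mathcal C.$$

Since $(1-R_\ell)J$ is bounded, both $-\gamma\gamma'(1-R_1)$ and $-[b]^2$ belong to $\mathcal C$. We now have $\pm[b]^2\in\mathcal C$, so $\|[b]^2J\|_P\le CD$. Lemma 1(b) gives $\|[\gamma]^2J\|_P\le CD$. Finally,

$$|[\psi]|^2=2\gamma\gamma'(1-R_1)+[\gamma]^2,$$

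which proves (A9). ∎

### 4. The derivative of one layer

**Lemma 3.** $\|\partial R_\ell\|_P+\|\partial\kappa_0(R_\ell)\|_P\le C\Lambda$.

*Proof.* Call $K$ *good* if $\|K\|_P+\|KJ\|_P\le C\Lambda$. This property is preserved by addition, transposition and multiplication with bounded kernels. We first show that $\partial R_\ell$ is good.

Put $h=\psi^TH\psi$. Since $\psi\cdot\psi'\preceq R_\ell$ and $hh'\preceq\|H\|_F^2(\psi\cdot\psi')^2$,

$$\|\psi^TH\psi'\|_P\le C\|H\|,\qquad\|h\|_P\le C\|H\|_F.$$

Hence $h(1-R_\ell)$ is good, and so is $[\psi]^TH[\psi]$ by Lemma 2. Direct differentiation gives

$$\partial R_1=-\tfrac12[\nu]^TH[\nu]+\tfrac12\Big(\frac h{\gamma^2}+\frac{h'}{\gamma'^2}\Big)(1-R_1),\qquad\frac{\partial r_j}{r_j}=\frac{r_1^2}{2\gamma^2r_j^2}\,h.\tag{A11}$$

If $\ell=1$, then $\psi=\nu$, and $\partial R_1$ is good.

Let $\ell\ge2$, so that $\psi_0=2^{1-\ell}b$. Apply Lemma 2 to the projection on coordinate $0$ and to the matrix square $H^2$. This gives

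$$\|[b]^2J\|_P\le Cp,\qquad\mathbb E[\zeta_0^2Y]\preceq Cp\,P,\qquad\mathbb E[|H\zeta|^2Y]\preceq C\frac{\Lambda^2}pP.$$

In particular, $(\psi^TH\psi')[b]^2$ is good.

Next consider $K_1=(\psi^TH[\psi])[b]$. Row $0$ of $H$ vanishes, so (A7) gives $K_1J=-2^{\ell-1}\mathbb E[(\psi^TH\zeta)\zeta_0Y]$. Write $\psi_i\mathbf c$ for the entrywise product. Cauchy–Schwarz yields

$$\begin{aligned}
|\mathbf c^T(K_1J)\mathbf d|&\le C\Big(\sum_i\mathbb E\,\zeta_0^2|\psi_i\mathbf c|_Y^2\Big)^{1/2}\Big(\mathbb E\,|H\zeta|^2|\mathbf d|_Y^2\Big)^{1/2}\\
&\le C\Lambda\Big(\sum_i|\psi_i\mathbf c|_P^2\Big)^{1/2}|\mathbf d|_P\le C\Lambda|\mathbf c|_P|\mathbf d|_P.
\end{aligned}$$

The last step uses $(\psi\cdot\psi')P\preceq CP$. Thus $K_1$ is good, and so are

$$h[b]^2=(\psi^TH\psi')[b]^2+K_1[b],\qquad[h][b]=K_1+K_1^T.$$

Lemma 1 now has three consequences.

- For radial $f_1,f_2$, the kernels $h[f_1][f_2]$ and $[f_1h][f_2]$ are good.
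- The kernel $h(1-R_j)$ is good for every $j\le\ell$. This follows by downward induction, after solving (A4) for $1-R_j$.
- The kernel $[\nu]^TH[\nu]$ is good, because $\nu=\psi/\gamma$ and
$$\gamma\gamma'[\nu]^TH[\nu]=[\psi]^TH[\psi]-[\gamma](\nu+\nu')^TH[\psi]+[\gamma]^2\nu^TH\nu'.$$

By (A11), $\partial R_1$ is good. Also, $\partial\alpha_j$ and $\partial\beta_j$ are radial multiples of $h$ for $j<\ell$. Differentiating (A4) gives

$$\partial R_{j+1}=\alpha_j\alpha_j'\kappa_0(R_j)\,\partial R_j-\partial(\alpha_j\alpha_j')\,u(R_j)(1-R_j)-[\alpha_j][\partial\alpha_j]-[\beta_j][\partial\beta_j].$$

By induction, $\partial R_\ell$ is good. So for every $\ell\ge1$,

$$\|\partial R_\ell\|_P+\|(1-R_\ell)^{-1/2}\partial R_\ell\|_P\le C\Lambda.\tag{A12}$$

It remains to bound $\partial\kappa_0(R_\ell)=\pi^{-1}(1-R_\ell^2)^{-1/2}\partial R_\ell$. For $\ell\ge2$, the factor $(1+R_\ell)^{-1/2}$ is bounded by Lemma 1(a) and (c).

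For $\ell=1$, the proof of (A12) applies to arbitrary nonzero vectors $z\in\mathbb R^{D+1}$. Use it on the doubled set $\{\pm z\}$, which at most doubles $p$. On this set, reflecting the second argument preserves the norm and reverses the signs of $R_1$ and $\partial R_1$. So (A12) also holds with $1+R_1$ in place of $1-R_1$. Conclude with

$$\frac2{\sqrt{1-s^2}}=\frac{\sqrt{1+s}}{\sqrt{1-s}}+\frac{\sqrt{1-s}}{\sqrt{1+s}},$$

and restrict to $X$. ∎

### 5. Comparison with the tangent kernel

From (A2),

$$T_2=S_1+\xi_2^2+r_1r_1'\kappa(R_1),\qquad\kappa(s)=s\kappa_0(s)+\kappa_1(s)-s.$$

The function $\kappa$ is even, and $\kappa(s)\ge c\,\omega(s^2)$ coefficientwise. Therefore

$$T_L\succeq c\,r_1r_1'\,\omega(R_1^2)\prod_{j=2}^{L-1}\kappa_0(R_j).\tag{A13}$$

*Case $L=2$.* We have $\pm\partial S_1\preceq\|H\|S_1$. The kernel $\partial(r_1r_1'\kappa(R_1))/(r_1r_1')$ is even in each argument. By Lemma 3 and (A11), its $\omega(R_1)$-norm on the doubled set is at most $C\Lambda$. Test it on vectors that give equal weights to $z$ and $-z$. This removes the odd part of $\omega$, and the even part is coefficientwise at most $\omega(s^2)$. With (A13), this proves (A1).

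*Case $L\ge3$.* Take $P=P_{L-1}$, which dominates every earlier $P_j$. By Lemma 1 and $\xi^2/(r_1r_1')\preceq R_1$, the kernels $S_j/(r_1r_1')$ are bounded for $j\le L$. By Lemma 3 and (A11), the kernels $\partial S_j/(r_1r_1')$ have norm at most $C\Lambda$. The product rule in (A2) gives

$$\pm\partial T_L\preceq C\Lambda\,r_1r_1'P.$$

It remains to show that $r_1r_1'P\preceq CT_L$. Let $j\ge2$. The function $1/\alpha_{j-1}$ is a power series in $\beta_{j-1}^2$ with coefficients in $[0,1]$. So (A5) and the triangle inequality give

$$(\alpha_{j-1}\alpha_{j-1}')^{-1}\preceq C\omega(R_j^2).$$

Multiply this by $\alpha_{j-1}\alpha_{j-1}'\kappa_1(R_{j-1})\preceq R_j$ to get

$$1+R_{j-1}\preceq CR_j\,\omega(R_j^2).\tag{A14}$$

Multiplying (A14) by $\omega(R_j^2)$ shows that $\omega(R_j^2)\preceq CR_j\omega(R_j^2)$. Coefficientwise, $\omega(s)\le(1+s)\omega(s^2)$ and $s\omega(s^2)\le C\kappa_0(s)$. Hence $\omega(R_j)\preceq C\kappa_0(R_j)$ for $j\ge2$.

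Taking $j=2$ in (A14) also gives $\omega(R_1)\preceq C\omega(R_1^2)\omega(R_2)$. Since $\omega^2\le C\omega$,

$$P\preceq C\omega(R_1^2)\prod_{j=2}^{L-1}\kappa_0(R_j).$$

Together with (A13), this proves (A1) and Theorem 2. ∎

## Appendix B: Proof of Theorem 3

Put $X_i=w_iw_i^T-I$ and $E=M-I=n_0^{-1}\sum_iX_i$. By (2),

$$\mathbb EX_i=0,\qquad\mathbb EX_i^2=(D-1)I,\qquad\|X_i\|\le D,\qquad\|X_i\|_F^2=D(D-1).\tag{B1}$$

Let $a=\log(1/\delta)$. We have $\mathbb E\|E\|_F\le D/\sqrt{n_0}$, and changing one $w_i$ changes $\|E\|_F$ by at most $2D/n_0$. The bounded differences inequality gives, with probability at least $1-\delta/2$,

$$\|E\|_F\le CD\sqrt{a/n_0}.$$

There are two bounds on the operator norm. First, the matrix Bernstein inequality [17] gives

$$\Pr(\|E\|\ge s)\le2D\exp\Big(-\frac{n_0s^2}{2D(1+s/3)}\Big).$$

Second, the blocks of $w_i$ are independent, centered and of length at most $2^m$. By Hoeffding's lemma, $w_i$ has sub-Gaussian norm at most $C2^m$. The covariance estimate for isotropic sub-Gaussian vectors [16, Theorem 4.6.1] gives, with probability at least $1-2e^{-s^2}$,

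$$\|E\|\le C4^m\max\{\theta,\theta^2\},\qquad\theta=(\sqrt D+s)/\sqrt{n_0}.$$

Condition (4) implies $n_0\ge C_LD^2a$. The better of the two bounds therefore gives, with probability at least $1-\delta/2$,

$$\|E\|\le C\sqrt{\chi Da/n_0}\le1/2.$$

On these events, both norms of $H=\log M$ are at most twice those of $E$. Theorem 2 yields

$$\Delta_N\le C_L'\sqrt{Dp(D+\chi p)a/n_0}\le\epsilon$$

when the constant in (4) is large enough. The events depend only on $M$, so the bound holds for all encoders at once. ∎

## Appendix C: Proof of Theorem 4

All constants $c,c_i,C$ in this appendix are absolute.

If $M$ is singular, fullness provides two distinct vectors $v,v'$ in the range of the encoder whose difference lies in $\ker M$. The quadratic form of $\Theta_M$ vanishes on $\delta_v-\delta_{v'}$. That of $\Theta_I$ does not, since $T_L\succeq2^{1-L}S_1$. Thus $\Delta_N=\infty$. We may therefore assume $n_0\ge D$, and we need only treat outcomes with $\Delta:=\Delta_N\le1$.

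### 1. Many eigenvalues of $M$ deviate from one

Let $\varsigma^2=(D-1)/n_0$, and keep the notation of Appendix B. We have $\operatorname{Tr}E=0$ and

$$\operatorname{Tr}E^2=D\varsigma^2+\frac2{n_0^2}\sum_{i<j}\big((w_i\cdot w_j)^2-D\big).$$

The summands are centered and uncorrelated. Each has variance at most $\mathbb E(w_i\cdot w_j)^4\le D^3$. By Chebyshev's inequality, $\operatorname{Tr}E^2\ge D\varsigma^2/2$ except with probability $8D/(D-1)^2$.

Expand the fourth moment, using (B1) and $\operatorname{Tr}(X_iX_jX_iX_j)\le\operatorname{Tr}(X_i^2X_j^2)$. This gives

$$\mathbb E\operatorname{Tr}E^4\le\frac{n_0D^2(D-1)^2+3n_0^2D(D-1)^2}{n_0^4}\le4D\varsigma^4.$$

For large $D$, with probability at least $0.9$, we thus have $\operatorname{Tr}E^2\ge D\varsigma^2/2$ and $\operatorname{Tr}E^4\le80D\varsigma^4$. Assume this event.

Hölder's inequality gives $\operatorname{Tr}|E|\ge4c_0D\varsigma$ for some $c_0>0$. Since $\operatorname{Tr}E=0$, the eigenvalues of $E$ that are at least $c_0\varsigma$ sum to at least $c_0D\varsigma$. By the fourth-moment bound, there are at least $c_1D$ of them. Likewise, at least $c_1D$ eigenvalues are negative.

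### 2. The kernel on a small cluster

Choose a nonzero interior point $v_0$ of the range of $v$. Put $V=\{v_0,Mv_0\}^\perp$ and $|y|_M^2=y^TMy$. Consider the points $v_0+sy$ with $y\in V$ and $s\downarrow0$, and apply (A2) and (A4) to their images under $M^{1/2}$.

The quantities $r_j,\alpha_j,\beta_j$ differ from their values at $v_0$ by $O(s^2)$. Also $2r_1r_1'(1-R_1)=s^2|y-y'|_M^2-[r_1]^2$. Since $u(1)=1$, induction in (A4) gives

$$1-R_j=\frac{s^2|y-y'|_M^2}{2r_j(v_0)^2}+o(s^2),\qquad\kappa_0(R_j)=1-\frac{s|y-y'|_M}{\pi r_j(v_0)}+o(s).$$

Because $L\ge2$, there is $a_M>0$, independent of $y$ and $y'$, such that

$$\Theta_M(v_0+sy,v_0+sy')=\Theta_M(v_0,v_0)-a_Ms|y-y'|_M+o(s).$$

The same holds with $I$ in place of $M$.

For signed measures of total mass zero, define

$$\mathcal E_M(\mu,\mu')=-\iint|y-y'|_M\,d\mu(y)\,d\mu'(y').$$

Let $d=\lfloor c_1D/3\rfloor\le D/3$. Let $B$ be the compression of $M$ to $V$, divided by its $d$th smallest eigenvalue. Letting $s\downarrow0$ in the definition of $\Delta$ shows that, for some $a>0$,

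$$e^{-\Delta}\mathcal E_I(\mu,\mu)\le a\,\mathcal E_B(\mu,\mu)\le e^\Delta\mathcal E_I(\mu,\mu)\tag{C1}$$

for all such measures on $V$ with at most $N$ atoms.

Two-point measures along eigenvectors of $B$ give $e^{-1}\le a\sqrt\lambda\le e$ for each eigenvalue $\lambda$. One eigenvalue equals one, so $a\ge1/e$ and $\|B\|\le e^4$.

The subspace $V$ has codimension at most two. By interlacing and Step 1, for large $D$ the matrix $B$ has orthonormal eigenvectors $y_i^0,y_i^-,y_i^+$, $1\le i\le d$, whose eigenvalues satisfy

$$\lambda_i^0\le1\le\lambda_i^-,\qquad\lambda_i^-+c_0\varsigma\le\lambda_i^+\le e^4.\tag{C2}$$

### 3. Two orthogonal measures that become correlated

Let $2\le k+1\le d/2$. For $j\in\{k,k+1\}$, define

$$\mu_j=\prod_{i\le k}(\delta_0+\delta_{y_i^0})\;\sum_{\substack{S\subseteq\{1,\dots,d\}\\|S|=j}}\;\prod_{i\in S}(\delta_{y_i^-}-\delta_{y_i^+}),$$

where products of measures are convolutions. Both measures have mass zero. Together they have at most $4^{k+1}\binom d{k+1}$ atoms. Suppose for now that this number is at most $N$.

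The formula $|y|=(2\sqrt\pi)^{-1}\int_0^\infty(1-e^{-\tau|y|^2})\tau^{-3/2}d\tau$ gives

$$\mathcal E_B(\mu,\mu')=\frac1{2\sqrt\pi}\int_0^\infty\tau^{-3/2}\iint e^{-\tau|y-y'|_B^2}\,d\mu\,d\mu'\,d\tau.$$

Put $\theta=e^{-\tau}$. For a pair of subsets $S,S'$, the inner integral is a product of the following nonnegative factors:

- $2+2\theta^{\lambda_i^0}\ge2+2\theta$ for each $i\le k$;
- $2-2\theta^{\lambda_i^-+\lambda_i^+}\ge2-2\theta^2$ for each $i\in S\cap S'$;
- $\theta^{\lambda_i^-}-\theta^{\lambda_i^+}$ for each $i$ in exactly one of $S,S'$.

When $B$ is replaced by $I$, the first two inequalities are equalities and the third factor vanishes. Set

$$F=(1+\theta)(1-\theta^2),\qquad\mathcal I=\frac{4^k}{2\sqrt\pi}\int_0^\infty F^k\tau^{-3/2}d\tau.$$

Then

$$\mathcal E_I(\mu_k,\mu_{k+1})=0,\qquad\mathcal E_I(\mu_k,\mu_k)=\binom dk\mathcal I,\qquad\mathcal E_I(\mu_{k+1},\mu_{k+1})\le2\binom d{k+1}\mathcal I.$$

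The set $\Omega=\{\tau:F\ge1.1\}$ is compact in $(0,\infty)$. It has positive measure, since $F=32/27$ at $\theta=1/3$. The integral of $F^k\tau^{-3/2}$ over $\Omega$ is at least $c\,1.1^k$. Over the complement it is at most $1.1^{k-1}\int F\tau^{-3/2}d\tau\le C\,1.1^k$. So $\Omega$ carries a fixed fraction of $\mathcal I$, uniformly in $k$.

On $\Omega$, (C2) gives $\theta^{\lambda_i^-}-\theta^{\lambda_i^+}\ge c\varsigma$. Keeping only the pairs with $S\subset S'$, we obtain

$$\mathcal E_B(\mu_k,\mu_{k+1})\ge c\varsigma\,(d-k)\binom dk\mathcal I.$$

By (C1), on the span of the two measures, the form $a\mathcal E_B-\cosh(\Delta)\mathcal E_I$ has norm at most $\sinh\Delta$ relative to $\mathcal E_I$. Its off-diagonal entry gives

$$\sinh\Delta\ge\frac{a\,\mathcal E_B(\mu_k,\mu_{k+1})}{\sqrt{\mathcal E_I(\mu_k,\mu_k)\,\mathcal E_I(\mu_{k+1},\mu_{k+1})}}\ge c\varsigma\sqrt{(k+1)(d-k)}.\tag{C3}$$

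Finally, choose

$$k+1=\max\Big\{2,\Big\lfloor\frac{c_2p}{\log(eD/p)}\Big\rfloor\Big\}$$

with $c_2$ small. Then $k+1\le d/2$ for large $D$. If $k=1$, the number of atoms is at most $8d^2\le D^2\le N$. Otherwise its logarithm is at most

$$(k+1)\log\frac{4eD}{k+1}\le c_2p\big(2+\log(4/c_2)\big)\le p\le\log N.$$

So (C3) applies. Since $\sinh\Delta\le2\Delta$ for $\Delta\le1$, the theorem follows. ∎

## Appendix D: Proof of Corollary 1

Part 1 follows from the min–max principle.

For part 2, repeated vectors give repeated rows. If the vectors are distinct and $\xi>0$, then $|R_1|<1$ off the diagonal. The entrywise powers $R_1^{2k}$ therefore tend to the identity matrix, so $\omega(R_1^2)$ is positive definite. Apply (A13), the inequality $\kappa_0(R_j)\succeq1/2$ and part 1.

For parts 3 and 4, rescale time so that $\eta=1$. Factor the Gram matrix of $\Theta_Q$ on the training and test inputs as $\Psi^T\Psi$, with $\Psi$ of full row rank. The Gram matrix of $\widehat\Theta_Q$ is then $\Psi^TB\Psi$, where $e^{-\epsilon}I\preceq B\preceq e^\epsilon I$.

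Let $F$ consist of the training columns of $\Psi$, let $\phi$ be the test column, and put $G=FF^T$. Write $\mathbf y=F^T\theta$ with $|\theta|^2=\mathbf y^TK^+\mathbf y$. Then $K=F^TF$ and $\widehat K=F^TBF$. Solving the linear training equations gives

$$\widehat f_t(\mathbf x)-f_t(\mathbf x)=\phi^T(e^{-tG}-e^{-tBG})\theta.$$

For $A\succeq0$, $0\le a\le1$ and $|\arg\lambda|\le3\pi/4$, the spectral theorem gives $\|A^a(\lambda+A)^{-1}\|\le C|\lambda|^{a-1}$. The matrix $BG$ is similar to a positive semidefinite matrix through $B^{1/2}$. Hence both differences

$$\begin{aligned}
(\lambda+\widehat K)^{-1}-(\lambda+K)^{-1}&=(\lambda+\widehat K)^{-1}F^T(I-B)F(\lambda+K)^{-1},\\
(\lambda+BG)^{-1}-(\lambda+G)^{-1}&=(\lambda+BG)^{-1}(I-B)G(\lambda+G)^{-1}
\end{aligned}$$

have norm at most $C\epsilon/|\lambda|$.

For $t>0$, use $e^{-tA}=(2\pi i)^{-1}\int_\Gamma e^{t\lambda}(\lambda+A)^{-1}d\lambda$. The contour $\Gamma$ consists of the rays $\arg\lambda=\pm3\pi/4$, $|\lambda|\ge1/t$, joined by the arc $|\lambda|=1/t$ through the positive axis. The integral $\int_\Gamma|e^{t\lambda}|\,|d\lambda|/|\lambda|$ is finite and independent of $t$. Both differences of exponentials therefore have norm at most $C\epsilon$, which proves parts 3 and 4. ∎

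## Appendix E: Pure states give a full encoder

Let $n_Q\ge3$. Let $\mathcal S$ be the set of tuples $i\in\mathbb Z_{2^m}^{n_Q}$ with $\sum_ki_k=0$, and take a unit vector $|\Psi\rangle=\sum_{i\in\mathcal S}\sqrt{q_i}\,|i\rangle$ with all $q_i>0$. Distinct tuples in $\mathcal S$ differ in at least two places, so every reduced state $\rho^k$ is diagonal. For $q$ outside finitely many hyperplanes, all of them have simple spectrum. Fix such a $q$.

Suppose the differential of $v$ on the unit sphere is not onto at $\Psi$. Then there are traceless Hermitian block operators $A_k$, not all zero, such that $\Psi$ is a critical point of the expectation of $A=\sum_kA_k$. Thus $\Psi$ is an eigenvector of $A$.

Taking partial traces of $A|\Psi\rangle\langle\Psi|=|\Psi\rangle\langle\Psi|A$ shows that $A_k$ commutes with $\rho^k$. So each $A_k$ is diagonal, and $\sum_k(A_k)_{i_ki_k}$ is constant on $\mathcal S$. Under the uniform distribution on $\mathcal S$, the coordinates are uniform and pairwise independent. The variances of the summands therefore add up to zero. Each $A_k$ is then scalar, and hence zero, which is a contradiction.

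The differential is therefore onto, and the range of $v$ contains an open set. ∎
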